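# A short proof of the LMI design conditions for Markov jump linear systems with hidden-Markov mode observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short and self-contained proof of the three design theorems of Ogura, Cetinkaya, Hayakawa, and Preciado. These theorems concern a discrete-time Markov jump linear system with finitely many modes, observed at times selected by an independent finite Markov chain. They state that certain linear matrix inequalities (LMIs) are sufficient for mean square stabilization, $H_2$ control, and $H_\infty$ control by state feedback. Our proof quotes no stability criterion or norm characterization and uses no Schur complement. The first two theorems follow from a recursion for second moments. For the third, we evaluate its two LMIs along a trajectory and add them, whereupon the coupling variables cancel. The same computation shows that the coupling LMI can be strictly weakened.

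## 1. Introduction

Markov jump linear systems [1] describe plants whose parameters switch according to a Markov chain, called the mode. The classical synthesis methods let the feedback gain depend on the current mode, which a controller often cannot measure.

Several models of partial mode information are available. The authors in [2] treated $H_2$ control when only a cluster containing the mode is known, and the authors in [3] treated the $H_\infty$ counterpart. Mode-independent control with independent and identically distributed modes is studied in [4], mode detectors in [5], and uncertain cluster transitions in [6]. In another direction, Ogura and Cetinkaya [7] let a second Markov chain decide when the mode is observed. For this model, Ogura, Cetinkaya, Hayakawa, and Preciado obtained sufficient LMI conditions for stabilization, $H_2$ control, and $H_\infty$ control [8, Theorems 4.1–4.3]. Together, these three theorems form the main result of [8].

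The proof in [8] shows that an extended process is Markov, builds an auxiliary jump system, and transfers each performance measure between the two systems. It then imports three results: a stability criterion from [1], an $H_2$ characterization from [2], and an $H_\infty$ condition from [3]. The first two are reached through a perturbation of the variables, a matrix inverse bound, and Schur complements. The third contains all the analytic work of the $H_\infty$ theorem. The earlier stabilization result in [7] likewise rests on [2].

In this paper, we prove all three theorems under their original hypotheses, without the auxiliary system and without the imported results. For stabilization and $H_2$ control, we compare the LMI variable directly with the second moments of the state, indexed by the *preceding* mode. The tools here are classical: the second-moment recursion [1] and a congruence of de Oliveira, Bernussou, and Geromel [9]. Our contribution to this part is to show that nothing else is needed.

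For $H_\infty$ control, the customary approach eliminates the slack variables one after another and then applies a bounded real lemma [10] to the inverses of the Lyapunov variables. We instead take the upper-left block of the main LMI as a storage function, in the sense of Willems [11], and test the two LMIs with a conditional mean. Their sum is an exact dissipation identity. Lyapunov functions written in the coordinates of a slack matrix were used for fuzzy systems by Guerra and Vermeiren [12], and the interpretation of slack variables along trajectories appears in de Oliveira and Skelton [13]. We are not aware of an earlier occurrence of the identity itself.

Section 2 recalls the setting of [8]. Section 3 contains two short lemmas on the closed-loop system, and Section 4 proves the three theorems. Section 5 shows by an example that the $H_\infty$ argument gives more than the original theorem.

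### Notation

We write $[N]=\{1,\dots,N\}$, and $\lfloor k\rfloor_T\in\{0,\dots,T-1\}$ for the remainder of $k$ modulo $T$. Expectation and indicators are written $\mathbb E[\cdot]$ and $\mathbb 1(\cdot)$. Symmetric matrices are ordered by definiteness, and families of them are compared member by member. A block determined by symmetry is written $\star$. For a symmetric matrix $L$, we put
$$
L\langle v_1,\dots,v_h\rangle=v^\top Lv,
$$
where $v$ is the column obtained by stacking $v_1,\dots,v_h$.

## 2. Problem formulation

Let $r$ be a time-homogeneous Markov chain on $[N]$ with transition probabilities $p_{\alpha\alpha'}$. The plant is
$$
x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k)+E_{r(k)}w(k),\qquad z(k)=C_{r(k)}x(k)+D_{r(k)}u(k),
$$
where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, $w(k)\in\mathbb R^q$, and $z(k)\in\mathbb R^\ell$.

### 2.1. State feedback under hidden-Markov observation

Let $s$ be a time-homogeneous Markov chain on $[M]$, independent of $r$, with transition probabilities $q_{\beta\beta'}$. Fix $f\colon[M]\to\{0,1\}$. The mode is observed at time $k$ exactly when $f(s(k))=1$.

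Let $\tau(k)$ be the latest observation time not exceeding $k$, and let $\sigma(k)=r(\tau(k))$. Before the first observation, these processes keep preset values $\tau_0<0$ and $\sigma_0\in[N]$. Given a period $T\ge1$, the controller is
$$
u(k)=K_{\sigma(k),\rho(k)}x(k),\qquad \rho(k)=\lfloor k-\tau(k)\rfloor_T+1 .
$$

The process $\bar r=(r,s,\sigma,\rho)$ takes values in
$$
\mathfrak X=\{(\alpha,\beta,\gamma,\delta)\in[N]\times[M]\times[N]\times[T]:\ f(\beta)=1\Rightarrow(\gamma,\delta)=(\alpha,1)\}.
$$
We always write $\chi=(\alpha,\beta,\gamma,\delta)$ and $\chi'=(\alpha',\beta',\gamma',\delta')$ for elements of $\mathfrak X$. A pair $(\gamma,\delta)$ occurring in no element of $\mathfrak X$ is never used by the controller, and we disregard it. With $A_{K,\chi}=A_\alpha+B_\alpha K_{\gamma,\delta}$ and $C_{K,\chi}=C_\alpha+D_\alpha K_{\gamma,\delta}$, the closed-loop system is
$$
\Sigma_K:\qquad x(k+1)=A_{K,\bar r(k)}x(k)+E_{r(k)}w(k),\qquad z(k)=C_{K,\bar r(k)}x(k).
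$$

### 2.2. Performance measures

Let $\Theta_k$ be the $\sigma$-algebra generated by $r$ and $s$ up to time $k$. A disturbance is a process $w$ for which $w(k)$ is $\Theta_k$-measurable. We put $\|w\|_2^2=\sum_{k\ge0}\mathbb E[\|w(k)\|^2]$, and similarly for $z$.

The definitions below, taken from [8], involve only trajectories with deterministic initial values $x(0)=x_0$ and $\bar r(0)=\bar r_0$. For such trajectories, $\bar r(k)$, $z(k)$, and $x(k+1)$ are $\Theta_k$-measurable. Since $\Theta_k$ is finite, all their moments are finite.

**Definition 2.1 (Mean square stability).** The system $\Sigma_K$ is *mean square stable* if, for some $C>0$ and $\lambda\in[0,1)$, every trajectory with $w\equiv0$ satisfies $\mathbb E[\|x(k)\|^2]\le C\lambda^k\|x_0\|^2$ for all $k\ge0$.

**Definition 2.2 ($H_2$ norm).** Let $z_{\chi,i}$ be the output when $x_0=0$, $\bar r_0=\chi$, $w(0)$ is the $i$th unit vector $e_i$, and $w(k)=0$ for $k\ge1$. For an initial distribution $\bar\mu$ on $\mathfrak X$, set
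$$
\|\Sigma_K\|_2^2=\sum_{i=1}^q\sum_{\chi\in\mathfrak X}\bar\mu(\chi)\|z_{\chi,i}\|_2^2 .
$$

In the $H_2$ problem, the distributions $\mu_r$ of $r(0)$ and $\mu_s$ of $s(0)$ are given. The designer chooses the distribution $\nu$ of the preset value of $(\sigma,\rho)$, and
$$
\bar\mu(\chi)=\begin{cases}\mu_r(\alpha)\mu_s(\beta),&f(\beta)=1,\\ \mu_r(\alpha)\mu_s(\beta)\nu(\gamma,\delta),&f(\beta)=0.\end{cases}\tag{1}
$$

**Definition 2.3 ($H_\infty$ norm).** For a mean square stable $\Sigma_K$, the norm $\|\Sigma_K\|_\infty$ is the supremum of $\|z\|_2/\|w\|_2$ over all $\bar r_0\in\mathfrak X$ and all disturbances with $0<\|w\|_2<\infty$, where $x_0=0$.

## 3. Analysis of the closed-loop system

Define
$$
\Phi(\chi,\alpha',\beta')=\begin{cases}(\alpha',\beta',\alpha',1),&f(\beta')=1,\\ (\alpha',\beta',\gamma,\lfloor\delta\rfloor_T+1),&f(\beta')=0,\end{cases}
$$
and
$$
\bar p_{\chi\chi'}=p_{\alpha\alpha'}\,q_{\beta\beta'}\,\mathbb 1\bigl(\chi'=\Phi(\chi,\alpha',\beta')\bigr).
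$$
These are the transition probabilities found in [8, Lemma 3.1]. Writing them through the update map $\Phi$ makes their verification immediate.

**Lemma 3.1.** *For all $k\ge0$ and $\chi'\in\mathfrak X$, we have $\Pr(\bar r(k+1)=\chi'\mid\Theta_k)=\bar p_{\bar r(k)\chi'}$.*

*Proof.* An observation at time $k+1$ resets $(\sigma,\rho)$ to $(r(k+1),1)$. Otherwise, $\sigma$ is unchanged and $\rho$ advances cyclically. Hence $\bar r(k+1)=\Phi(\bar r(k),r(k+1),s(k+1))$. Given $\Theta_k$, the first argument is known. The other two equal $(\alpha',\beta')$ with probability $p_{r(k)\alpha'}q_{s(k)\beta'}$, because $r$ and $s$ are independent Markov chains. ∎

For families $R=\{R_\chi\}$ and $Z=\{Z_{\chi,\chi'}\}$ of symmetric $n\times n$ matrices, we use the operators
$$
\bar{\mathcal D}_\chi(R)=\sum_{\chi'}\bar p_{\chi'\chi}R_{\chi'},\qquad \bar{\mathcal F}_\chi(Z)=\sum_{\chi'}\bar p_{\chi\chi'}Z_{\chi,\chi'}
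$$
of [8]. We also define a family $\mathcal A(R)$ and a number $\mathcal C(R)$ by
$$
\mathcal A(R)_\chi=A_{K,\chi}\bar{\mathcal D}_\chi(R)A_{K,\chi}^\top,\qquad \mathcal C(R)=\sum_\chi\operatorname{tr}\bigl(C_{K,\chi}\bar{\mathcal D}_\chi(R)C_{K,\chi}^\top\bigr).
$$
Both $\mathcal A$ and $\mathcal C$ are linear and order preserving. They govern the second moments as follows.

**Lemma 3.2.** *Assume that $w(k)=0$ for $k\ge1$, and let*
$$
S_\chi(k)=\mathbb E\bigl[x(k+1)x(k+1)^\top\mathbb 1(\bar r(k)=\chi)\bigr].
$$
*Then $S(k+1)=\mathcal A(S(k))$ and $\mathbb E[\|z(k+1)\|^2]=\mathcal C(S(k))$ for all $k\ge0$.*

*Proof.* Since $x(k+1)$ is $\Theta_k$-measurable, Lemma 3.1 gives
$$
\mathbb E\bigl[x(k+1)x(k+1)^\top\mathbb 1(\bar r(k+1)=\chi)\bigr]=\mathbb E\bigl[x(k+1)x(k+1)^\top\bar p_{\bar r(k)\chi}\bigr]=\bar{\mathcal D}_\chi(S(k)).
$$
On the event $\bar r(k+1)=\chi$, we have $x(k+2)=A_{K,\chi}x(k+1)$ and $z(k+1)=C_{K,\chi}x(k+1)$. Both claims follow. ∎

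## 4. Design of feedback gains via linear matrix inequalities

Theorems 4.1–4.3 below are the theorems of [8] with the same numbers. We denote the performance level by $\kappa$, since $\gamma$ is used as an index. The variables $R_\chi,X_\chi,Z_{\chi,\chi'}\in\mathbb R^{n\times n}$ and $W_\chi\in\mathbb R^{\ell\times\ell}$ are symmetric, while $G_{\gamma,\delta},H_\chi\in\mathbb R^{n\times n}$ and $F_{\gamma,\delta}\in\mathbb R^{m\times n}$ are unrestricted. In every case, the gains are
$$
K_{\gamma,\delta}=F_{\gamma,\delta}G_{\gamma,\delta}^{-1}.\tag{2}
$$
The LMIs will force $G_{\gamma,\delta}+G_{\gamma,\delta}^\top>0$, so the inverse exists, and
$$
A_\alpha G_{\gamma,\delta}+B_\alpha F_{\gamma,\delta}=A_{K,\chi}G_{\gamma,\delta},\qquad C_\alpha G_{\gamma,\delta}+D_\alpha F_{\gamma,\delta}=C_{K,\chi}G_{\gamma,\delta}.\tag{3}
$$

For the first two theorems we use the congruence from [9], which is checked by multiplying out:
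$$
\begin{bmatrix}I&-J\end{bmatrix}\begin{bmatrix}R&JG\\ \star&G+G^\top-D\end{bmatrix}\begin{bmatrix}I\\-J^\top\end{bmatrix}=R-JDJ^\top.\tag{4}
$$
If the middle factor is positive definite, then so is the right-hand side. The matrix $D$ need not be invertible.

We begin with stabilization.

**Theorem 4.1.** *Suppose that, for every $\chi\in\mathfrak X$,*
$$
\begin{bmatrix}R_\chi&A_\alpha G_{\gamma,\delta}+B_\alpha F_{\gamma,\delta}\\ \star&G_{\gamma,\delta}+G_{\gamma,\delta}^\top-\bar{\mathcal D}_\chi(R)\end{bmatrix}>0.\tag{5}
$$
*Then the gains (2) are well defined and $\Sigma_K$ is mean square stable.*

*Proof.* The diagonal blocks give $R>0$ and $G_{\gamma,\delta}+G_{\gamma,\delta}^\top>\bar{\mathcal D}_\chi(R)\ge0$. By (3) and (4), we have $\mathcal A(R)<R$. As $\mathfrak X$ is finite, there are $\lambda\in(0,1)$ and $c>0$ such that $\mathcal A(R)\le\lambda R$ and $A_{K,\chi}A_{K,\chi}^\top\le cR_\chi$ for all $\chi$.

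Let $w\equiv0$. Then $S(0)\le c\|x_0\|^2R$, so Lemma 3.2 gives $S(k)\le c\lambda^k\|x_0\|^2R$. Therefore
$$
\mathbb E[\|x(k+1)\|^2]=\sum_\chi\operatorname{tr}S_\chi(k)\le c\lambda^k\|x_0\|^2\sum_\chi\operatorname{tr}R_\chi
$$
for all $k\ge0$, which proves mean square stability. ∎

Summing the same recursion over time gives the $H_2$ bound.

**Theorem 4.2.** *Let $\kappa>0$, let $\nu\ge0$ satisfy $\sum_{\gamma,\delta}\nu(\gamma,\delta)=1$, and define $\bar\mu$ by (1). Suppose that $\sum_\chi\operatorname{tr}W_\chi<\kappa$ and that, for every $\chi\in\mathfrak X$,*
$$
\begin{bmatrix}R_\chi-\bar\mu(\chi)E_\alpha E_\alpha^\top&A_\alpha G_{\gamma,\delta}+B_\alpha F_{\gamma,\delta}\\ \star&G_{\gamma,\delta}+G_{\gamma,\delta}^\top-\bar{\mathcal D}_\chi(R)\end{bmatrix}>0,\tag{6}
$$
$$
\begin{bmatrix}W_\chi&C_\alpha G_{\gamma,\delta}+D_\alpha F_{\gamma,\delta}\\ \star&G_{\gamma,\delta}+G_{\gamma,\delta}^\top-\bar{\mathcal D}_\chi(R)\end{bmatrix}>0.\tag{7}
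$$
*Then the gains (2) are well defined, $\Sigma_K$ is mean square stable, and $\|\Sigma_K\|_2^2<\kappa$.*

*Proof.* Put $U_\chi=\bar\mu(\chi)E_\alpha E_\alpha^\top\ge0$. Inequality (6) implies (5), so $R>0$ and Theorem 4.1 gives the first two claims. Applying (4) to (6) and (7) yields $U\le R-\mathcal A(R)$ and $\mathcal C(R)\le\sum_\chi\operatorname{tr}W_\chi<\kappa$. The first of these inequalities telescopes:
$$
\sum_{k=0}^{h-1}\mathcal A^k(U)\le R-\mathcal A^h(R)\le R\qquad(h\ge1).
$$

The trajectory defining $z_{\chi,i}$ has $z(0)=0$. Its family $S(0)$ equals $E_\alpha e_ie_i^\top E_\alpha^\top$ at the index $\chi$ and vanishes elsewhere. Summed over $i$ and $\chi$ with weights $\bar\mu(\chi)$, these families give $U$. By Lemma 3.2 and linearity,
$$
\|\Sigma_K\|_2^2=\sum_{k=0}^\infty\mathcal C(\mathcal A^k(U))\le\mathcal C(R)<\kappa.\qquad∎
$$

We now turn to $H_\infty$ control, for which only Lemma 3.1 is needed.

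**Theorem 4.3.** *Let $\kappa>0$, and define*
$$
\mathcal L_\chi=\begin{bmatrix}G_{\gamma,\delta}+G_{\gamma,\delta}^\top-X_\chi&\star&\star&\star\\ O&\kappa I&\star&\star\\ A_\alpha G_{\gamma,\delta}+B_\alpha F_{\gamma,\delta}&E_\alpha&H_\chi+H_\chi^\top-\bar{\mathcal F}_\chi(Z)&\star\\ C_\alpha G_{\gamma,\delta}+D_\alpha F_{\gamma,\delta}&O&O&I\end{bmatrix},\qquad
\mathcal M_{\chi,\chi'}=\begin{bmatrix}Z_{\chi,\chi'}&\star\\ H_\chi&X_{\chi'}\end{bmatrix}.
$$
*Suppose that $\mathcal L_\chi>0$ and $\mathcal M_{\chi,\chi'}>0$ for all $\chi,\chi'\in\mathfrak X$. Then the gains (2) are well defined, $\Sigma_K$ is mean square stable, and $\|\Sigma_K\|_\infty^2<\kappa$.*

*Proof.* Let $Y_\chi$ be the upper-left block of $\mathcal L_\chi$. Since $X_\chi$ and $Y_\chi$ are positive definite, so is their sum $G_{\gamma,\delta}+G_{\gamma,\delta}^\top$. Along a trajectory, define
$$
\xi(k)=G_{\sigma(k),\rho(k)}^{-1}x(k),\qquad V(k)=Y_{\bar r(k)}\langle\xi(k)\rangle=2\xi(k)^\top x(k)-X_{\bar r(k)}\langle\xi(k)\rangle .
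$$

Fix $k$. We omit the argument $k$, mark values at time $k+1$ by a subscript $+$, and write $\chi=\bar r(k)$ and $\chi'=\bar r(k+1)$. Set
$$
\eta=\mathbb E[\xi_+\mid\Theta_k].
$$
Expanding the two quadratic forms, with the help of (3) and the equations of $\Sigma_K$, gives
$$
\mathcal L_\chi\langle\xi,w,-\eta,-z\rangle=V+\kappa\|w\|^2-\|z\|^2-\bar{\mathcal F}_\chi(Z)\langle\eta\rangle-2\eta^\top(x_+-H_\chi\eta),\tag{8}
$$
$$
\mathcal M_{\chi,\chi'}\langle\eta,-\xi_+\rangle=-V_++Z_{\chi,\chi'}\langle\eta\rangle+2\xi_+^\top(x_+-H_\chi\eta).\tag{9}
$$
The variables $\chi$, $\eta$, and $x_+$ are $\Theta_k$-measurable. Given $\Theta_k$, the mean of $\xi_+$ is $\eta$, and the mean of $Z_{\chi,\chi'}$ is $\bar{\mathcal F}_\chi(Z)$ by Lemma 3.1. Thus the last two terms of (8) and (9) cancel in expectation, and
$$
\mathbb E\bigl[V-V_++\kappa\|w\|^2-\|z\|^2\bigr]=\mathbb E\bigl[\mathcal L_\chi\langle\xi,w,-\eta,-z\rangle\bigr]+\mathbb E\bigl[\mathcal M_{\chi,\chi'}\langle\eta,-\xi_+\rangle\bigr].\tag{10}
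$$

The last term is nonnegative. As $\mathfrak X$ is finite, a single $\lambda\in(0,1)$ satisfies $\mathcal L_\chi\ge(1-\lambda)\operatorname{diag}(Y_\chi,\kappa I,O,O)$ throughout $\mathfrak X$. Hence, for every trajectory and every $k$,
$$
\mathbb E[V(k+1)]+\mathbb E[\|z(k)\|^2]\le\lambda\,\mathbb E[V(k)]+\lambda\kappa\,\mathbb E[\|w(k)\|^2].\tag{11}
$$

If $w\equiv0$, then $\mathbb E[V(k)]\le\lambda^kV(0)$. This proves mean square stability, because $V(k)$ is one of finitely many positive definite quadratic forms in $x(k)$. If $x_0=0$, then summing (11) and using $V\ge0$ and $V(0)=0$ gives $\|z\|_2^2\le\lambda\kappa\|w\|_2^2$. Therefore $\|\Sigma_K\|_\infty^2\le\lambda\kappa<\kappa$. ∎

This completes the proof of the three theorems. Identity (10) also shows that the coupling inequality is needed only on average over the states that share a gain. For a pair $j=(\gamma',\delta')$, let $\mathfrak X_j$ be the set of elements of $\mathfrak X$ whose last two components equal $j$.

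**Corollary 4.4.** *The conclusions of Theorem 4.3 hold if, for all $\chi$ and $j$,*
$$
\mathcal L_\chi>0,\qquad X_\chi>0,\qquad\sum_{\chi'\in\mathfrak X_j}\bar p_{\chi\chi'}\mathcal M_{\chi,\chi'}\ge0.\tag{12}
$$

*Proof.* The hypothesis $\mathcal M_{\chi,\chi'}>0$ was used only to obtain $X_\chi>0$ and the nonnegativity of the last term of (10). By Lemma 3.1, that term is the expectation of
$$
\sum_j\Bigl(\sum_{\chi'\in\mathfrak X_j}\bar p_{\bar r(k)\chi'}\mathcal M_{\bar r(k),\chi'}\Bigr)\langle\eta,-G_j^{-1}x_+\rangle,
$$
which is nonnegative by (12). ∎

**Remark 4.5.** For a given $\chi$, the sum in (12) vanishes unless $j=(\gamma,\lfloor\delta\rfloor_T+1)$ or $j=(\alpha',1)$ for some $\alpha'\in[N]$. Thus (12) has at most $(N+1)|\mathfrak X|$ nontrivial coupling inequalities, whereas Theorem 4.3 lists $|\mathfrak X|^2$.

## 5. Numerical example

The hypotheses of Theorem 4.3 imply (12). The following example, which can be checked by hand, shows that (12) may be feasible when those hypotheses are not. It is meant only to compare these two conditions, since systems with independent and identically distributed modes have dedicated design methods [4].

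**Example 5.1.** Consider a scalar plant whose input is lost in mode 2:
$$
N=2,\quad p_{\alpha\alpha'}=\tfrac12,\quad A_1=A_2=\tfrac54,\quad B_1=1,\quad B_2=0,\quad C_\alpha=E_\alpha=1,\quad D_\alpha=0.
$$
Let $M=T=1$ and $f\equiv0$, so that the mode is never observed. The component $\gamma$ then stays constant. We treat each of its values separately and index the variables by the mode alone.

Suppose that the hypotheses of Theorem 4.3 hold for some $\kappa$. Then $0<X_\alpha<2G$ and $Z_{2,\alpha}>H_2^2/X_\alpha$. The third diagonal entry of $\mathcal L_2$ is therefore less than
$$
2H_2-\frac{H_2^2}{2}\Bigl(\frac1{2G}+\frac1{X_2}\Bigr)\le\frac{4GX_2}{2G+X_2}.
$$
Put $t=X_2/G$. Positivity of the principal minor of $\mathcal L_2$ in rows 1 and 3 requires
$$
\frac{4t(2-t)}{2+t}>\frac{25}{16},\qquad\text{that is,}\qquad 64t^2-103t+50<0.
$$
This is impossible, as the discriminant is negative. Hence the LMIs of Theorem 4.3 are infeasible for every $\kappa$.

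On the other hand, take
$$
G=0.1,\quad F=-0.125,\quad X_1=0.18,\quad X_2=0.02,\quad H_\alpha=Z_{\alpha,\alpha'}=0.1,\quad\kappa=200.
$$
Each nonzero sum in (12) is the $2\times2$ matrix with all entries $0.1$, which is positive semidefinite. Eliminating rows and columns 2 and 4 from $\mathcal L_1$ and $\mathcal L_2$, using the positive pivots $200$ and $1$, leaves
$$
\begin{bmatrix}0.01&0\\0&0.095\end{bmatrix}>0,\qquad\begin{bmatrix}0.17&0.125\\0.125&0.095\end{bmatrix}>0.
$$
By Corollary 4.4, the gain $K=-5/4$ makes $\Sigma_K$ mean square stable with $\|\Sigma_K\|_\infty^2<200$.

## 6. Conclusion

We have derived the stabilization, $H_2$, and $H_\infty$ design theorems of [8] directly from the definitions. The first two follow by comparing second moments with the LMI variable $R$. The third follows from the dissipation identity (10), which also yields a strictly weaker sufficient condition.
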